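# How rare may a class be? Sharp thresholds for the chained calibration estimator under prior probability shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration estimator of class proportions becomes biased when the proportions drift away from those in the test set. A remedy that needs no new labels is to *chain* it, that is, to recompute the calibration matrix in each period from the previous estimate. We ask when the resulting series forgets its starting value, however the true proportions move. Let $\varepsilon$ bound the error rate of the classifier, and let $\mu$ be the smallest true proportion. We determine the critical size of $\mu$, up to constant factors, for every number $k$ of classes. It is zero for $k=2$, of order $\varepsilon^{4/5}$ for $k=3$, and of order $\varepsilon^{2/3}$ for every $k\ge4$. Above the threshold, the starting value is always forgotten. Below it, there is a seasonal drift under which two series, computed from the same classifier and the same data, disagree forever. This can happen although every class is far more common than the errors of the classifier.

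**Keywords:** *calibration estimator, prior probability shift, misclassification bias, EM algorithm, stability*

## 1 Introduction

Counting the predictions of a classifier gives biased estimates of class proportions, or *base rates*. Two standard corrections are the misclassification estimator, which inverts the confusion matrix, and the calibration estimator, which redistributes each predicted class over the true classes. Kloos et al. (2020) showed that calibration is preferable when the test set is drawn from the target population.

A statistic in regular production is computed long after its test set was drawn. For two classes, Meertens et al. (2021) showed that the calibration estimator then has a bias proportional to the total drift in the base rate. They advise against using it for time series unless labelled data are renewed. Kloos (2021) subsequently proposed an estimator that mixes the two corrections.

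The results of Meertens et al. suggest another remedy. The bias arises because the calibration matrix contains outdated base rates. Yet their bound on the bias shows that calibration moves the old base rate towards the new one without overshooting. One could therefore rebuild the matrix from the most recent estimate. The resulting *chained calibration estimator* needs no matrix inversion and always returns valid proportions. However, each published figure now depends on the previous one. A minimal quality requirement is that an error in the first figure should eventually disappear.

The recursion itself is familiar. Each link is one step of the EM algorithm for class priors (Saerens et al., 2002), which converges when the data are held fixed (Vardi et al., 1985). Online variants were proposed by Yang and Zhou (2008) and Hu and Barria (2025), and Wu et al. (2021) gave regret bounds for other online methods. With periodic data, the recursion is an instance of ordered subsets EM (Hudson and Larkin, 1994), whose limit cycles are discussed by Byrne (1997). To our knowledge, none of this work determines how accurate a classifier must be for the recursion to be stable under arbitrary drift.

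In this paper we answer that question for every number of classes. One might expect it to suffice that all base rates are well above the error rate. That expectation is false from three classes onwards, and three classes behave differently from four. Our stability proofs use two established ideas: contraction of log-ratios, as in nonlinear filtering (Atar and Zeitouni, 1997), and state-dependent norms on tangent vectors (Forni and Sepulchre, 2014). The new ingredients are the particular norms and the matching examples.

Section 2 gives the model and the theorems. Section 3 draws the resulting boundary and interprets it. Section 4 concludes, and Appendix A contains the proofs.

## 2 Methods

### 2.1 The calibration estimator

There are $k\ge2$ classes. An object of class $i$ is predicted to be of class $j$ with probability $p_{ij}$. Under prior probability shift, the confusion matrix $P=(p_{ij})$ is constant while the vector $\alpha_t$ of base rates changes with the period $t$. The predicted proportions are $\beta_t=P^T\alpha_t$. We treat $P$ and $\beta_t$ as known, so the effects studied here persist for large test sets and populations.

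For a positive probability vector $a$, the calibration matrix $C(a)$ has entries
$$c_{ij}=\frac{a_ip_{ij}}{b_j},\qquad b=P^Ta .$$
With a test set from period 0, the calibration estimator of $\alpha_t$ is $C(\alpha_0)\beta_t$. Since $C(a)P^Ta=a$, we have
$$C(a)\beta_t-\alpha_t=\big(I-C(a)P^T\big)(a-\alpha_t).\tag{1}$$
For $k=2$ and $a=\alpha_0$, this is the leading bias term of Meertens et al. (2021).

### 2.2 Chaining in the production process

Starting from any positive probability vector $a_0$, the chained calibration estimator is
$$a_t=C(a_{t-1})\,\beta_t .\tag{2}$$
We say that the chain *forgets its starting value* if any two solutions of (2) satisfy $a_t-\tilde a_t\to0$.

We describe a production process by three numbers: an error rate $\varepsilon\in(0,1/2)$, a smallest base rate $\mu>0$ and a growth factor $\Gamma$. They are such that, for all $i$ and $t$,
$$p_{ii}\ge1-\varepsilon,\qquad \alpha_{t,i}\ge\mu,\qquad \alpha_{t,i}\le\Gamma\alpha_{t-1,i}.\tag{3}$$
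The last condition always holds with $\Gamma=1/\mu$, which therefore corresponds to unrestricted drift.

### 2.3 Theoretical results

The first result explains why one would chain: the bias then depends on the drift per period instead of the total drift.

**Theorem 1.** *If $\mu\ge10\varepsilon$ and $\|\alpha_t-\alpha_{t-1}\|_1\le\Delta$ for all $t$, then*
$$\limsup_{t\to\infty}\|a_t-\alpha_t\|_1\le 6\varepsilon\Delta/\mu .$$

*Proof.* See Appendix A.

This bound leaves open whether the remaining bias depends on the starting value. The next two theorems settle that.

**Theorem 2.** *The chain forgets its starting value, exponentially fast, in each of the following cases:*

*(a) $k=2$;*

*(b) $k$ is arbitrary, $\mu\ge10\varepsilon$ and $\mu\ge32\varepsilon^2\Gamma^2$;*

*(c) $k=3$, $\mu\ge2000\varepsilon$ and $\mu\ge24\varepsilon^{4/5}$.*

*Proof.* See Appendix A.

**Theorem 3.** *Fix $k\ge3$. For every sufficiently small $\varepsilon$, there are a confusion matrix with all $p_{ii}\ge1-\varepsilon$ and base rates of period three for which the chain does not forget its starting value. All base rates are at least*

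*(a) $\varepsilon^{2/3}/13$ if $k\ge4$;*

*(b) $\varepsilon^{4/5}/9$ if $k=3$.*

*Proof.* See Appendix A.

## 3 Results

### 3.1 The critical base rate

Let $\mu_k(\varepsilon)$ be the infimum of those $\mu$ for which the chain forgets its starting value for every classifier with error rate at most $\varepsilon$ and every sequence of base rates bounded below by $\mu$.

**Corollary 1.** *We have $\mu_2(\varepsilon)=0$. For fixed $k$ and all sufficiently small $\varepsilon$,*
$$\tfrac19\,\varepsilon^{4/5}\le\mu_3(\varepsilon)\le24\,\varepsilon^{4/5},\qquad\qquad \tfrac1{13}\,\varepsilon^{2/3}\le\mu_k(\varepsilon)\le4\,\varepsilon^{2/3}\quad(k\ge4).$$

*Proof.* Suppose that $\mu\ge4\varepsilon^{2/3}$. Then $\mu^3\ge64\varepsilon^2$, and $\mu\le1/2$ gives $\mu\ge10\varepsilon$. Hence Theorem 2(b) applies with $\Gamma=1/\mu$. The other claims follow from Theorems 2(a), 2(c) and 3. ∎

Both thresholds are much larger than $\varepsilon$. In the examples, the two series are close in absolute terms, as Theorem 1 requires, but they differ greatly for a rare class. With four classes, in every third period one series reports at most twice the true base rate of a class, and the other at least sixteen times that rate.

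### 3.2 The origin of the exponents

The following account is informal and is not used in the proofs. Say that class $i$ *borrows* from class $j$ when much of its new estimate comes from objects predicted as $j$. This can happen when $j$ has just become common. Borrowing multiplies $a_i$ by a factor of at most about $s=\varepsilon/\mu$, and it passes on the relative error of $a_i/a_j$. A class that does not borrow is almost reset by the data.

Errors accumulate when a class borrows twice in succession. Because every class also receives about $\mu$ or more from its own predictions, a fraction at least of order $\sqrt\mu/s$ of the error is erased along the way.

With four classes, two disjoint pairs can be active at once, and an error can be doubled. The balance $1\asymp\sqrt\mu/s$ gives $\mu\asymp\varepsilon^{2/3}$. With three classes there are no disjoint pairs. The only gain comes from the fraction $s$ of an error that survives a reset, and the balance $s\asymp\sqrt\mu/s$ gives $\mu\asymp\varepsilon^{4/5}$.

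### 3.3 A criterion for practice

The examples involve large seasonal swings. Theorem 2(b) shows that large swings are necessary for instability once $\mu\ge10\varepsilon$. For instance, it guarantees forgetting if each class is recognised with probability 0.99, all base rates are at least 0.1, and none grows more than fivefold in one period.

The proofs of Theorem 2(b) and (c) never use the equation $\beta_t=P^T\alpha_t$ except to bound the size and growth of $\beta_t$. Both parts therefore remain true if $P$ is an estimated confusion matrix and the conditions on $\alpha_t$ in (3) are imposed on the observed predicted proportions. In that form, they can be checked without new labels.

## 4 Conclusions and Discussion

Chaining makes the bias of the calibration estimator depend on recent drift only, at the price of feeding each estimate into the next. We determined when that feedback can preserve an initial error. For two classes it never can. For three classes it can once base rates fall to order $\varepsilon^{4/5}$, and for four or more once they fall to order $\varepsilon^{2/3}$. Experience with binary indicators is therefore no guarantee for finer classifications. On the other hand, the order of the threshold does not deteriorate beyond four classes.

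Three questions remain. First, our constants are not optimal. In particular, Theorem 2(c) improves on Theorem 2(b) only for very small $\varepsilon$. Second, we have not studied the variance caused by a finite test set, which is needed to compare the chain with the misclassification estimator in mean squared error. Third, the exponents may change if several EM steps are taken in each period.

## A Appendix

We write one step of (2) as $a'=C(a)\beta$, and put
$$D_i=\beta_ic_{ii},\qquad R_i=\sum_{j\ne i}\beta_jc_{ij},\qquad w_{ij}=\frac{\beta_jc_{ij}}{a_i'},\qquad \omega_i=w_{ii}.$$
Thus $a_i'=D_i+R_i$, $\sum_jw_{ij}=1$, $\omega_i\ge D_i$ and $1-\omega_i=\omega_iR_i/D_i$. We also put
$$\nu=0.8\mu,\qquad s=\varepsilon/\nu,\qquad r=1.25\,\varepsilon\Gamma ,$$
so that $r=s$ when $\Gamma=1/\mu$. Let $\Omega$ be the set of probability vectors whose entries are all at least $\nu$.

**Lemma 1.** *Let $\mu\ge10\varepsilon$, so that $s\le1/8$. Every chain enters $\Omega$ and stays there. If $a\in\Omega$, then*
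$$D_j\ge\nu,\qquad 1-c_{jj}\le s,\qquad c_{ij}\le2\varepsilon\,c_{jj}\,a_i/a_j\quad(i\ne j).\tag{4}$$
*If the estimate preceding $a$ also lies in $\Omega$, then*
$$R_i\le ra_i,\qquad \beta_i(1-c_{ii})\le r.\tag{5}$$

*Proof.* Since $\mu\le1/2$, we have $\varepsilon\le0.05$. From $\sum_{l\ne j}a_lp_{lj}\le\varepsilon$ we obtain
$$c_{jj}\ge\frac{(1-\varepsilon)a_j}{(1-\varepsilon)a_j+\varepsilon},\qquad\text{and hence}\qquad 1-c_{jj}\le\frac{\varepsilon}{a_j}.$$
As $\beta_j\ge(1-\varepsilon)\mu$, it follows that $a_j'\ge D_j\ge\phi(a_j)$, where
$$\phi(z)=\frac{(1-\varepsilon)^2\mu z}{(1-\varepsilon)z+\varepsilon}.$$
This function is increasing. It satisfies $\phi(z)>z$ between zero and its fixed point $(1-\varepsilon)\mu-\varepsilon/(1-\varepsilon)$, which exceeds $\nu$. That proves the claim about $\Omega$ and the first two bounds in (4). The third follows from $c_{ij}/c_{jj}=a_ip_{ij}/(a_jp_{jj})$.

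Let $\beta^-$ be the previous vector of predicted proportions. Applying (4) to the previous step gives $a_j\ge\frac78\beta_j^-$, while (3) gives $\beta_j\le\Gamma\beta_j^-$. Hence $\beta_j/a_j\le\frac87\Gamma$. Therefore $\beta_i(1-c_{ii})\le\frac87\varepsilon\Gamma\le r$, and
$$R_i\le a_i\sum_{j\ne i}\frac{p_{ij}\beta_j}{0.95\,a_j}\le ra_i .\qquad∎$$

### Proof of Theorem 1

For $a\in\Omega$, the matrix $C(a)P^T$ is nonnegative and has column sums one. Its diagonal entries are at least $c_{ii}p_{ii}\ge1-s-\varepsilon$. So $I-C(a)P^T$ has $\ell^1$ operator norm at most $\lambda=2(s+\varepsilon)\le3.5\,\varepsilon/\mu\le0.35$. By (1), for all large $t$,
$$\|a_t-\alpha_t\|_1\le\lambda\big(\|a_{t-1}-\alpha_{t-1}\|_1+\Delta\big).$$
The limit superior is thus at most $\lambda\Delta/(1-\lambda)\le6\varepsilon\Delta/\mu$. ∎

### Proof of Theorem 2

**Part (a).** Let $d=p_{11}+p_{22}-1>0$. As computed by Meertens et al. (2021), identity (1) reads
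$$a_1'=a_1+\rho\,(\alpha_{t,1}-a_1),\qquad \rho=\frac{a_1a_2d^2}{b_1b_2}\in(0,1].$$
So any compact interval in $(0,1)$ that contains $[\mu,1-\mu]$ and both starting values is invariant. The derivative of the new log-odds with respect to the old log-odds equals
$$\frac{\sum_j\beta_jc_{1j}(1-c_{1j})}{a_1'a_2'}=1-\frac{\beta_1\beta_2(c_{11}-c_{12})^2}{a_1'a_2'} .$$
Here $\beta_j\ge\mu/2$, and $c_{11}-c_{12}=a_1a_2d/(b_1b_2)$ is bounded away from zero on the interval. The steps are therefore uniform contractions in log-odds.

**Linearisation.** For parts (b) and (c), let $h$ be an infinitesimal change in $\log a$, and put $\bar h_j=\sum_lc_{lj}h_l$. The resulting change in $\log a'$ is
$$h_i'=\sum_jw_{ij}\,(h_i-\bar h_j).\tag{6}$$
It suffices to show that solutions of (6) decay exponentially, uniformly over chains that start in $\Omega$. Indeed, two given chains eventually both lie in the convex set $\Omega$, and we can integrate along the segment that joins them. A step at most doubles $\|h\|_\infty$, so we may discard the first two steps. Then (4) and (5) hold for both the current and the previous step.

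**Part (b).** We use the norm
$$N=\max\Big\{\max_i|h_i|,\ \frac1{8r}\max_ia_i|h_i|\Big\},$$
which is uniformly equivalent to $\|h\|_\infty$. Suppose that $N=1$. Then $|\bar h_j|\le1$ and $|h_i-\bar h_i|\le2(1-c_{ii})$. By (5) and (6),
$$a_i'|h_i'|\le2\beta_i(1-c_{ii})+2R_i\le4r .$$
Furthermore, the condition $\mu\ge32\varepsilon^2\Gamma^2$ gives
$$(1-\omega_i)|h_i|=\omega_i\frac{R_i|h_i|}{D_i}\le\omega_i\frac{8r^2}{\nu}\le\frac{\omega_i}2 .$$
Consequently,
$$|h_i'|\le2s\,\omega_i+(1-\omega_i)(1+|h_i|)\le1-\omega_i/4\le1-\nu/4 .$$
So the norm after the step is at most $1-\nu/4$.

**Part (c).** Take $\Gamma=1/\mu$, so that $r=s$, and let $K=1600$. The hypotheses imply
$$s\le1/K,\qquad \nu\ge K^2s^4.\tag{7}$$
We will see that a difference $|h_i-h_l|$ can grow by a fraction of order $s$ in one step. We construct a norm that sets each such gain against a larger loss in the same or an adjacent step.

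*Step 1: bounds on the weights.* For $i\ne j$, (4) and (5) give
$$w_{ij}\le2s\,\omega_iD_j\frac{a_i}{a_j},\qquad 1-\omega_j\le s\,\omega_j\frac{a_j}{D_j}.\tag{8}$$
Multiplying these yields the first inequality below. Adding $w_{ij}\omega_j$ to both of its sides yields the second:
$$w_{ij}(1-\omega_j)\le2s^2\omega_i\omega_j,\qquad w_{ij}\le\omega_j.\tag{9}$$

*Step 2: a recursion for differences.* Let $x_{il}=|h_i-h_l|$, and let $X$ be the largest of the three differences. Fix a pair $\{i,l\}$, with third class $j$, and put $v_{il}=w_{ij}\omega_l$ and $v_{li}=w_{lj}\omega_i$. By (6),
$$h_i'-h_l'=\sum_{m,n}w_{im}w_{ln}\,\big(h_i-\bar h_m-h_l+\bar h_n\big).$$
We sort the nine terms as follows.

- If $m=n$, the bracket equals $h_i-h_l$. These terms have total weight $u=\omega_iw_{li}+w_{il}\omega_l+w_{ij}w_{lj}$.
- If $(m,n)=(j,l)$, the weight is $v_{il}$ and the bracket equals
$$(c_{jj}-c_{jl})(h_i-h_j)+(c_{lj}+c_{jl}+c_{il})(h_i-h_l).$$
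With $\theta=c_{lj}+c_{jl}\le1/4$, its absolute value is at most $(1-\theta)x_{ij}+\theta x_{il}+c_{il}X$. The term $(m,n)=(i,j)$ is symmetric.
- If $(m,n)=(i,l)$, the weight is $\omega_i\omega_l$ and the bracket is at most $2sX$ in absolute value.
- The other three terms have total weight at most $4s^2\omega_i\omega_l$, by (9). Their brackets are at most $2X$ in absolute value.

Together these give
$$x_{il}'\le\sum_{\{m,n\}}Q_{mn}x_{mn}+\big(v_{il}c_{il}+v_{li}c_{li}+3s\,\omega_i\omega_l\big)X.\tag{10}$$
The sum runs over the three unordered pairs. Its coefficients add up to at most $1-\omega_i\omega_l$ and satisfy
$$\tfrac34v_{il}\le Q_{ij}\le v_{il},\qquad \tfrac34v_{li}\le Q_{lj}\le v_{li},\qquad u\le Q_{il}\le u+v_{il}+v_{li}.\tag{11}$$

*Step 3: the norm.* For each step, define
$$\gamma_{il}=2v_{il}c_{il}\,\mathbf 1\{a_i'\le Ks^2\},\qquad V_{il}=1-\tfrac12\omega_i\omega_l+\gamma_{il}+\gamma_{li}\in[\tfrac12,2].$$
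The norm after the step is $\max x_{il}'/V_{il}$, taken over the three pairs. Since $\sum_ia_i'h_i'=0$, it is uniformly equivalent to $\|h'\|_\infty$.

We mark quantities of the previous step by a superscript minus. Suppose that $x_{mn}\le V_{mn}^-$ for all pairs, so that $X\le2$. Then (10) implies
$$x_{il}'\le V_{il}-\tfrac12L+6sL+A+B.\tag{12}$$
Here the loss $L$, the inherited gain $A$ and the unrecorded gain $B$ are
$$L=\omega_i\omega_l+\sum_{\{m,n\}}Q_{mn}\,\omega_m^-\omega_n^-,\qquad A=\sum_{m\ne n}Q_{mn}\gamma_{mn}^-,$$
$$B=2v_{il}c_{il}\,\mathbf 1\{a_i'>Ks^2\}+2v_{li}c_{li}\,\mathbf 1\{a_l'>Ks^2\}.$$
The sum defining $A$ runs over the six ordered pairs.

*Step 4: $A\le32L/K$.* Fix an ordered pair $(m,n)$ with third class $o$. We may assume that $a_m\le Ks^2$, so that $\gamma_{mn}^-=2w_{mo}^-\omega_n^-c_{mn}^-$.

Since $\beta_n^-c_{mn}^-\le a_m$, we have $\gamma_{mn}^-\le2a_m/a_n$. With (7) and (8), this gives
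$$w_{nm}\gamma_{mn}^-\le\frac4K\,\omega_n.\tag{13}$$
By (9), we also have $\gamma_{mn}^-\le2s\,\omega_n^-\omega_o^-$. Moreover, (7) and (8) give $1\le\omega_m(1+Ks^3/\nu)\le2\omega_m/(Ks)$. Therefore
$$\gamma_{mn}^-\le\frac4K\,\omega_m\,\omega_n^-\omega_o^-.\tag{14}$$
There are three cases, in each of which we use (11).

- If $\{i,l\}=\{m,o\}$, then $Q_{mn}\le\omega_o$. By (14), $Q_{mn}\gamma_{mn}^-\le4L/K$.
- If $\{i,l\}=\{n,o\}$, then $Q_{mn}\le w_{nm}\omega_o$. By (13), $Q_{mn}\gamma_{mn}^-\le4L/K$.
- If $\{i,l\}=\{m,n\}$, then $Q_{mn}\le\omega_mw_{nm}+\omega_n+w_{no}$ and $\omega_mw_{no}\le\frac43Q_{no}$. By (13) and (14),
$$Q_{mn}\gamma_{mn}^-\le\frac4K\big(2\omega_m\omega_n+\omega_mw_{no}\,\omega_n^-\omega_o^-\big)\le\frac{8L}K .$$

Each case occurs for two ordered pairs, which proves the claim.

*Step 5: $B\le342L/K$.* Suppose that $a_i'>Ks^2$. The corresponding term of $B$ is at most $2s\,\omega_l$. If $\omega_i\ge1/2$, this is at most $4L/K$.

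Otherwise $sa_i\ge R_i>Ks^2/2$. Hence $1-\omega_i^-=R_i^-/a_i\le s/a_i<1/2$. In addition, some $m\in\{j,l\}$ has $w_{im}\ge1/4$. By (4), $w_{im}\le2\varepsilon/(a_mKs^2)$, and so
$$\omega_m^-\ge\frac{\nu}{a_m}=\frac{\varepsilon}{sa_m}\ge\frac{Ks}8 .$$
For either value of $m$, (11) gives $Q_{im}\ge\frac34w_{im}\omega_l\ge\frac3{16}\omega_l$. It follows that
$$L\ge Q_{im}\,\omega_i^-\omega_m^-\ge\tfrac3{256}Ks\,\omega_l ,$$
so $2s\,\omega_l\le171L/K$. The other term of $B$ is symmetric.

*Step 6: conclusion.* Since $(6+32+342)/K<1/4$, inequality (12) yields
$$x_{il}'\le V_{il}-L/4\le(1-\nu^2/8)\,V_{il}.$$
The norm thus contracts by a fixed factor in every step. ∎

### Proof of Theorem 3

The update $a_i'=a_i\sum_jp_{ij}\beta_j/b_j$ is unchanged by rescaling $a$, and it is linear in $\beta$. We may therefore use unnormalised base rates and divide $\alpha_t$ and $a_t$ by their totals afterwards. In both examples, $\tau$ is a small parameter, unlisted off-diagonal entries of $P$ are zero, and the diagonal makes the rows sum to one. All error terms are uniform over the stated sets of starting values.

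**Part (a).** First let $k=4$, and take
$$p_{13}=p_{14}=4\tau^3,\qquad p_{24}=16\tau^4,\qquad p_{41}=p_{42}=8\tau^3 .$$
The error rate is $\varepsilon=16\tau^3$. The base rates have period three and are listed in the table below.

The off-diagonal entries are $O(\tau^3)$, while all entries of $\alpha_t$ and $a_t$ lie between constant multiples of $\tau^2$ and $1$. Hence $\beta_j=\alpha_j(1+O(\tau))$ and $b_j=a_j(1+O(\tau))$, so that
$$a_i'=(1+O(\tau))\Big(\alpha_i+a_i\sum_{j\ne i}p_{ij}\frac{\alpha_j}{a_j}\Big).\tag{15}$$
Start from $a_0=(y_1,y_2,\tau^2y_3,\tau^2z)$, where $|y_i-1|\le\sqrt\tau$ and $1\le z\le32$. Put $\zeta=1+16/z$. Up to factors $1+O(\sqrt\tau)$, formula (15) gives:

| $t$ | $\alpha_t$ | $a_t$ |
|---|---|---|
| 0 | $(1,\ 1,\ \tau^2,\ \tau^2)$ | $(1,\ 1,\ \tau^2,\ \tau^2z)$ |
| 1 | $(\tau^2,\ \tau^2,\ \tau^2,\ 1)$ | $(4\tau/z,\ \tau^2\zeta,\ \tau^2,\ 1)$ |
| 2 | $(\tau^2,\ 1,\ 1,\ \tau^2)$ | $(\tau^2\zeta,\ 1,\ 1,\ 8\tau/\zeta)$ |
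| 3 | $(1,\ 1,\ \tau^2,\ \tau^2)$ | $(1,\ 1,\ \tau^2,\ \tau^2(1+64/\zeta^2))$ |

By (15), the first three entries of $a_3$ are in fact accurate up to factors $1+O(\tau)$. So the conditions on the $y_i$ are restored after three periods, and $z$ is replaced by $g(z)+O(\sqrt\tau)$, where
$$g(z)=1+\frac{64z^2}{(z+16)^2}.$$
The function $g$ is increasing, with $g(1)>1$, $g(2)<2$, $g(16)=17$ and $g(32)<30$. For small $\tau$, the conditions $z\in[1,2]$ and $z\in[16,32]$ are therefore both preserved forever. The chain does not forget its starting value.

For $k>4$, add classes of base rate $\tau^2$ that are never confused with any other class. They do not affect the calculation. The smallest normalised base rate is $\tau^2/(2+(k-2)\tau^2)$. This exceeds $\varepsilon^{2/3}/13$ for small $\tau$, because $2\cdot16^{2/3}<13$.

**Part (b).** Take
$$p_{12}=p_{13}=3\tau^5,\qquad p_{21}=9\tau^6\big(1+\tfrac32\tau\big),\qquad p_{31}=3\tau^7,$$
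so that $\varepsilon=6\tau^5$. The base rates have period three, with
$$\alpha_1=(1,\tau^4,\tau^4),\qquad\alpha_2=(\tau^4,1,\tau^4),\qquad\alpha_3=\alpha_0=(\tau^4,1,1).$$
Start from $a_0=(3\tau^3z,y_2,y_3)$, where $|y_i-1|\le\tau^2$ and $1/4\le z\le3$. We write $\doteq$ for equality up to a factor $1+O(\tau^2)$ in each entry.

In the first step, $\beta\doteq(1,\ \tau^4+3\tau^5,\ \tau^4+3\tau^5)$ and $b\doteq a_0$. Hence
$$a_{1,1}\doteq1,\qquad a_{1,2}\doteq\frac{3\tau^3}z\Big(1+\tau\Big(\frac32+\frac z3\Big)\Big),\qquad a_{1,3}=\tau^4\,\frac{1+z}z\,(1+O(\tau)).$$

In the second step, $\beta\doteq\alpha_2$, $b_1\doteq a_{1,1}$ and $b_2\doteq a_{1,2}$, but $b_3\doteq a_{1,3}+3\tau^5$. Hence
$$a_{2,1}\doteq\frac{3\tau^5}{a_{1,2}}\doteq\tau^2z\Big(1-\tau\Big(\frac32+\frac z3\Big)\Big),\qquad a_{2,2}\doteq1,\qquad a_{2,3}\doteq\tau^4\Big(1-\frac{3\tau z}{1+z}\Big).$$

In the third step, $\beta\doteq\alpha_3$ and $b\doteq a_2$. For the second and third entries, both relations hold up to factors $1+O(\tau^3)$. Hence $a_{3,2}$ and $a_{3,3}$ equal $1+O(\tau^3)$, and
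$$a_{3,1}\doteq\tau^4+\frac{3\tau^5a_{2,1}}{a_{2,3}}\doteq3\tau^3z\Big(1+\tau\Big(\frac1{3z}-\frac32-\frac z3+\frac{3z}{1+z}\Big)\Big).$$

So the conditions on the $y_i$ are restored, and $z$ is replaced by
$$z+\tau\,\Phi(z)+O(\tau^2),\qquad \Phi(z)=-\frac{(2z-1)(z-1)(z-2)}{6(1+z)} .$$
The function $\Phi$ is positive at $1/4$ and $3/2$, and negative at $3/4$ and $3$. The increments of $z$ are $O(\tau)$ and point inwards near the endpoints of $[1/4,3/4]$ and of $[3/2,3]$. For small $\tau$, both intervals are therefore preserved forever, and the chain does not forget its starting value.

The smallest normalised base rate is $\tau^4/(2+\tau^4)$. This exceeds $\varepsilon^{4/5}/9$ for small $\tau$, because $2\cdot6^{4/5}<9$. ∎
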